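# On the Cost of Forgetting in Score-based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability bound of Strasman et al. (2026) for score-based generative models discounts score errors made at high noise by a factor that is geometric in the number of remaining steps. We determine the best discount that any sampler can achieve on their class of dissipative distributions. Suppose that the learned score is accurate below a noise level $\tau$, has loss $\ell$ above it, and may be queried $N$ times adaptively. For superpolynomial $N$, the minimax total variation error is asymptotically $\min\{1,\ell/\log N\}$ if $\ell$ is the training loss. If $\ell$ is measured along the Euler chain, the error is $1-e^{-\ell}$ and does not decay with $N$. Both regimes last until $N=e^{E_*}$, where the error becomes negligible. The exponent $E_*$ is explicit, and the transition is located up to polynomial factors.

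## 1 Introduction

Score-based generative models (SGMs) produce samples by following estimated scores from high noise down to the data (Ho et al., 2020; Song et al., 2021). Errors made early in this process are often thought to matter little, because the later dynamics can repair them. A sampler could also spend additional score evaluations on the repair, through corrector steps, restarts or resampling. We ask how much of an early error a given number of evaluations can remove.

The standard analysis gives the same weight to all noise levels (Chen et al., 2023; Conforti et al., 2025). Strasman et al. (2026) showed that the backward process has a Harris-type forgetting property as soon as the data score is dissipative and its Jacobian grows polynomially. In their Theorem 4.3, an error followed by $M$ further steps is multiplied by $\bar\alpha^M$, for some $\bar\alpha<1$. They point out that their constants may be conservative and leave their sharpening open. Other works exploit contraction under different hypotheses (Dupuis et al., 2026; Giapitzakis et al., 2026). On the negative side, dissipative distributions are exponentially hard to sample from the *unsmoothed* score (Chak, 2024). That result does not settle our question, since smoothed scores at all noise levels make the same distributions easy.

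**Contributions.** We compute the optimal forgetting curve over all adaptive samplers (Theorem 4.2).

- For the training loss, forgetting is logarithmic. The optimal error is $\ell/\log N$, with leading constant one.
- For the loss used by Strasman et al. (2026), the optimal error reaches $1-e^{-\ell}$ after polynomially many queries and then stalls.
- Complete forgetting takes $e^{E_*}$ queries, up to polynomial factors. The best geometric rate per query is therefore $1-\bar\alpha=e^{-E_*}$, up to such factors (Corollary 4.3).

For example, on the class $\langle\nabla\log p(x),x\rangle\le-|x|^2$ in dimension $d$,
$$e^{E_*}=\Big(1-\big(\sqrt{1+\tau}-\sqrt\tau\big)^2\Big)^{-d/2}.$$
The lower bounds apply to every sampler, so no choice of Lyapunov function, time grid or integrator avoids them. Appendix A compares these results with earlier work.

## 2 Background

### 2.1 Notations

We write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$ and $\mu_t=\mu*\varphi_t$, and we identify measures with their densities. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. Let $\sigma$ be the uniform law on the unit sphere. For $c\in[0,1)$, set
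$$\Sigma(c)=\sigma(\omega_1\ge c),\qquad E(c)=-\tfrac d2\log(1-c^2).$$
We use the standard bounds
$$(2\pi d)^{-1/2}(1-c^2)^{(d-1)/2}\le\Sigma(c)\le(1-c^2)^{(d-1)/2}.\tag{1}$$

Throughout, $a\ge1$ is fixed, $A$ is a constant that is large enough in terms of $a$, and $d$ is large enough in terms of both. The parameters satisfy
$$0\le\kappa\le d^a,\qquad d^{-a}\le\tau\le d^a,\qquad n:=d+\kappa,\qquad \eta:=d^{-a}/10.$$
The symbol $\mathrm{poly}$ stands for a power of $d$ whose exponent depends only on $a$. It may change from line to line. We write $\mathrm{poly}_A$ when the exponent may also depend on $A$.

**Score-based generative models.** Let $X_t=X_0+B_t$, where $X_0\sim p$ and $B$ is a Brownian motion, and let $S_t=\nabla\log p_t$. Variance preserving marginals are rescalings of these. Recall that
$$S_t(y)=\frac{\mathbb E[X_0|X_t=y]-y}{t}=\mathbb E[S_0(X_0)|X_t=y],\qquad \nabla S_t(y)=\frac{\mathrm{Cov}(X_0|X_t=y)}{t^2}-\frac{I_d}{t}.\tag{2}$$
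A learned score is a Borel map $s:[0,\infty)\times\mathbb R^d\to\mathbb R^d$. On a grid $t_k=t_0+kh$, $0\le k\le K$, its Euler chain is
$$\bar X_K\sim\varphi_{t_K},\qquad \bar X_{k-1}=\bar X_k+h\,s(t_k,\bar X_k)+\sqrt h\,\xi_k,$$
with independent standard Gaussian vectors $\xi_k$. We denote the law of this path by $\mathbb Q^s$, and the law of $(X_{t_0},\dots,X_{t_K})$ by $\mathbb P$.

**Early score errors.** The *reference grid* has $h=d^{-A}$, $K=\lceil d^{2A}\rceil$ and $t_0=\tau-Uh$, where $U$ is uniform on $(0,1)$. The random shift only serves to turn sums into integrals. We measure the error above level $\tau$ in two ways:
$$\mathcal L_{\rm tr}=\frac12\int_\tau^\infty\mathbb E|s(t,X_t)-S_t(X_t)|^2\,dt,\qquad \mathcal L_{\rm sa}=\frac h2\sum_{k=1}^K\mathbb E|s(t_k,\bar X_k)-S_{t_k}(\bar X_k)|^2 .$$
The *training loss* $\mathcal L_{\rm tr}$ is the quantity that score matching minimizes. The *sampler loss* $\mathcal L_{\rm sa}$, taken on the reference grid, uses the norms that appear in Theorem 4.3 of Strasman et al. (2026).

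## 3 Hidden directions of dissipative distributions

**Assumptions on the data distribution.** We use Assumption 3.1 of Strasman et al. (2026), with constants of polynomial size. Their constant $\gamma_0$ is scaled to one, which replaces $\tau$ by $\gamma_0\tau$.

**Assumption 3.1.** The density $p$ is positive and $C^2$, and for all $x$:

- (I) $\langle S_0(x),x\rangle\le-|x|^2+\kappa$;
- (II) $\|\nabla S_0(x)\|_F\le d^A(1+|x|^A)$.

**Decomposition into rays.** Let $\chi$ be the law on $(0,\infty)$ with density proportional to $r^{n-1}e^{-r^2/2}$. For $b\in(0,\infty]$, let $\chi^b$ be $\chi$ conditioned on $r\le b$. For a unit vector $\omega$, the *ray* $\nu^{\omega,b}$ is the image of $\chi^b$ under $r\mapsto r\omega$. We write $\nu^\omega=\nu^{\omega,\infty}$.

Condition (I) says that $r\mapsto p(r\omega)r^{-\kappa}e^{r^2/2}$ is nonincreasing. This function is therefore a superposition of indicators $\mathbf 1\{r\le b\}$. In polar coordinates, it follows that *$p$ is a mixture of rays*, as in Olshen and Savage (1970). In particular $|X_0|$ is stochastically dominated by $\chi$, so
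$$\mathbb E|X_0|^2\le n,\qquad \mathbb E e^{|X_0|^2/4}\le2^{n/2}.\tag{3}$$

**The critical exponent.** Let $u>0$ be the unique solution of
$$\Big(1+\frac un\Big)^n\Big(1+\frac ud\Big)^d=\Big(1+\frac1\tau\Big)^n,\tag{4}$$
and define
$$c_*^2=\frac{(1+\tau)u}{n+u}\cdot\frac{u}{d+u},\qquad E_*=E(c_*),\qquad v=\frac{\tau u}d,\qquad q=\varphi_{\tau+v}.\tag{5}$$
The left side of (4) exceeds the right side at $u=n/\tau$. At $u=n/(1+2\tau)$ it is at most $(1+u/n)^{2n}\le(1+1/\tau)^n$. Hence
$$\frac n{1+2\tau}\le u<\frac n\tau,\qquad \frac{n}{4(n+d\tau)}\le c_*^2<\frac n{n+d\tau},\tag{6}$$
where the second pair of bounds holds because the first factor of $c_*^2$ lies in $[1/2,1)$. Consequently
$$\frac1{16}\min\Big\{d,\frac n\tau\Big\}\le E_*\le\frac d2\log\Big(1+\frac n{d\tau}\Big).\tag{7}$$
We will use that $dv\le n$, that $E_*=O(d\log d)$, and that $1/v$ and $1/(1-c_*^2)$ are at most $\mathrm{poly}$.

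The next proposition shows that $E_*$ governs both how well a Gaussian can hide a ray and how much it must overlap one.

**Proposition 3.2.** *Let $\omega$ be a unit vector.*

*(i) If $0<t\le\tau$, $0\le c\le c_*$ and $\langle y,\omega\rangle\le c|y|$, then $\nu^\omega_t(y)\le e^{E(c)-E_*}\varphi_{v+t}(y)$.*

*(ii) For every $b\in(0,\infty]$, $\int\min(q,\nu_\tau^{\omega,b})\ge e^{-E_*}/\mathrm{poly}$.*

*Proof.* See Appendix C. ∎

**Hiding a component.** Rays are singular, and $\varphi_v$ need not satisfy (I). Both defects can be repaired at polynomial cost. For a unit vector $\theta$, define the cone $\mathcal C_{\theta,c}=\{y:|\langle y,\theta\rangle|>c|y|\}$.

**Proposition 3.3.** *There are densities $p^0$ and $(p^\theta)_{|\theta|=1}$, with smoothed scores $S^0_t$ and $S_t^\theta$, and a number $L=\mathrm{poly}$, with the following properties.*

*(i) Every mixture of $p^0$ and $p^\theta$ is positive and smooth, satisfies (I), and has an $L$-Lipschitz score. Moreover $|S^\theta_t-S^0_t|\le L/(1+t)$ everywhere.*

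*(ii) Let $E(c)\le E_*-1$. Then $p^\theta(\mathcal C_{\theta,c})\ge1-\eta$, and a fixed point lies in $\mathcal C_{\theta,c}$ with probability at most $Le^{-E(c)}$ when $\theta\sim\sigma$. Outside $\mathcal C_{\theta,c}$, the ratio $\Lambda_t=p^\theta_t/p^0_t$ satisfies*
$$\Lambda_t\le Le^{E(c)-E_*}\quad(0\le t\le\tau),\qquad \Lambda_t\le Le^{E(c)}\quad(t>\tau).\tag{8}$$

*Proof.* See Appendix D. ∎

**Reaching every component.** The random walk Metropolis kernel with target $\mu$ and increments $\varphi_{\tau/d}$ has Dirichlet form
$$\mathsf D_\mu(f)=\tfrac12\iint(f(x)-f(y))^2\varphi_{\tau/d}(x-y)\min(\mu(x),\mu(y))\,dx\,dy.$$

**Proposition 3.4.** *If $p$ satisfies (I), then for all bounded $f_0,f_1$,*
$$\int\big(f_1-q(f_0)\big)^2p_\tau\le\mathrm{poly}\cdot e^{E_*}\Big[\mathrm{Var}_q f_0+\int(f_1-f_0)^2\min(q,p_\tau)+\mathsf D_{p_\tau}(f_1)\Big].$$

*Proof.* The left side is linear in $p_\tau$ and the right side is concave. It therefore suffices to treat a smoothed ray $\mu=\nu^{\omega,b}_\tau$.

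Write $\mu(f_1)-q(f_0)=(\mu(f_1)-f_1)+(f_1-f_0)+(f_0-q(f_0))$, square, and integrate against $\min(q,\mu)$. This gives
$$\big(\mu(f_1)-q(f_0)\big)^2\int\min(q,\mu)\le3\Big[\mathrm{Var}_\mu f_1+\int(f_1-f_0)^2\min(q,\mu)+\mathrm{Var}_qf_0\Big].$$
By Proposition 3.2(ii), it remains to show that $\mathrm{Var}_\mu f_1\le\mathrm{poly}\cdot\mathsf D_\mu(f_1)$.

We use Theorem 1 of Andrieu et al. (2024): if $m_1I_d\preceq-\nabla^2\log\mu\preceq m_2I_d$, random walk Metropolis with increment variance $1/(m_2d)$ has spectral gap at least $10^{-5}m_1/(m_2d)$. Since $\chi^b$ is $1$-strongly log-concave, the Brascamp–Lieb inequality bounds the conditional covariance in (2) by $\tau/(1+\tau)$. We may thus take $m_1=1/(1+\tau)$ and $m_2=1/\tau$. ∎

## 4 Optimal stability of SGM generation

**Assumptions on the generative model.** To isolate the effect of early errors, we take the late scores to be accurate.

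**Assumption 4.1.** $|s(t,y)-S_t(y)|\le d^{-A}$ for all $0\le t\le\tau$ and all $y$.

An *$N$-query sampler* is a randomized algorithm that evaluates $s$ at no more than $N$ adaptively chosen pairs $(t,y)$ and returns a point. It knows all the parameters, and its other computations are unrestricted. For $\bullet\in\{\mathrm{tr},\mathrm{sa}\}$ and $\ell\in[0,\infty]$, define
$$\mathsf R_\bullet(N,\ell)=\inf_{\text{samplers}}\ \sup_{(p,s)}\ \mathrm{TV}(\text{law of the output},\,p).$$
The supremum runs over pairs that satisfy Assumptions 3.1 and 4.1 and have $\mathcal L_\bullet\le\ell$.

**Theorem 4.2.** *For every $a\ge1$ and every sufficiently large $A$, there is a constant $C$ such that the following holds for $d\ge C$, $0\le\kappa\le d^a$, $d^{-a}\le\tau\le d^a$ and $\ell\in[0,\infty]$.*

*(i) If $d^C<N\le d^{-C}e^{E_*}$, then*
$$\min\Big\{1,\frac{\ell}{\log N+C\log d}\Big\}-d^{-a}\le\mathsf R_{\rm tr}(N,\ell)\le\min\Big\{1,\frac{\ell}{\log N-C\log d}\Big\}+d^{-a}$$
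*and*
$$\big|\mathsf R_{\rm sa}(N,\ell)-(1-e^{-\ell})\big|\le d^{-a}.$$

*(ii) If $N\ge d^Ce^{E_*}$, then $\mathsf R_{\rm tr}(N,\ell)$ and $\mathsf R_{\rm sa}(N,\ell)$ are at most $d^{-a}$.*

*The lower bounds also hold for $1\le N\le\min\{d^C,d^{-C}e^{E_*}\}$. The lower bound on $\mathsf R_{\rm sa}$ holds even if queries above level $\tau$ are free.*

*Proof.* Steps 1 and 2 prove the lower bounds, and Steps 3 and 4 the upper bounds.

*Step 1: Indistinguishable targets.* Define $c$ by $e^{E(c)}=2NL/\eta$. Since $N\le d^{-C}e^{E_*}$, we have $E(c)\le E_*-1$ for large $C$. For $\delta\in[0,1-\eta]$, let $p=(1-\delta)p^0+\delta p^\theta$. This density satisfies Assumption 3.1, and its scores obey
$$S_t-S^0_t=\frac{\delta\nabla\Lambda_t}{1-\delta+\delta\Lambda_t}=\frac{\delta\Lambda_t}{1-\delta+\delta\Lambda_t}(S^\theta_t-S^0_t).\tag{9}$$
For $t\le\tau$, set $s=S_t$ on $\mathcal C_{\theta,c}$ and $s=S^0_t$ elsewhere. By (8) and (9), the error of $s$ at these levels is at most
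$$2NL^3\eta^{-2}e^{-E_*}\le d^{-A}.\tag{10}$$
So Assumption 4.1 holds. For $t>\tau$, use the same rule in the case of the training loss, and set $s=S^0_t$ everywhere in the case of the sampler loss.

Run a given sampler on $S^0$, and draw $\theta\sim\sigma$ independently. With probability at least $1-(N+1)Le^{-E(c)}\ge1-\eta$, neither its queries nor its output lie in $\mathcal C_{\theta,c}$. On this event, the run on $s$ with the same internal randomness is identical. Hence, for some $\theta$, the output on $s$ lies in the cone with probability at most $\eta$. Since $p(\mathcal C_{\theta,c})\ge\delta-\eta$, the error of the sampler is at least $\delta-2\eta$.

*Step 2: The losses of these instances.* By (8) and (9), with $\lambda=Le^{E(c)}$,
$$\mathcal L_{\rm tr}\le\frac\delta2\int_\tau^\infty\!\!\int\frac{|\nabla\Lambda_t|^2}{\Lambda_t}\mathbf 1\{\Lambda_t\le\lambda\}\,p^0_t\,dy\,dt.$$
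Choose $\Phi\in C^2(0,\infty)$ with $\Phi(1)=\Phi'(1)=0$ and $\mathbf 1\{z\le\lambda\}\le z\Phi''(z)\le\mathbf 1\{z\le e\lambda\}$. Then $\Phi(z)\le1+z\log(e\lambda)$, and Lemma B.3 gives
$$\mathcal L_{\rm tr}\le\delta(2+\log\lambda)\le\delta(\log N+C\log d).$$
The choice $\delta=\min\{1-\eta,\ \ell/(\log N+C\log d)\}$ proves the lower bound on $\mathsf R_{\rm tr}$.

For the sampler loss, the Euler chain uses the exact scores of $p^0$. By Lemma B.1 and Pinsker's inequality, its path law is within $\eta/L^2$ in total variation of the true path law of $p^0$. By Proposition 3.3(i), the sum that defines the loss is at most $L^2$ on every path. Averaging over $U$ gives
$$\mathcal L_{\rm sa}\le\eta+\frac12\int_\tau^\infty\!\!\int|S_t-S^0_t|^2p^0_t\,dy\,dt\le\eta+\log\frac1{1-\delta}.$$
The last step is Lemma B.3 with $\Phi(z)=-\log(1-\delta+\delta z)$. If $\ell\ge\eta$, take $\delta=\min\{1-\eta,1-e^{\eta-\ell}\}$, which is at least $1-e^{-\ell}-\eta$. If $\ell<\eta$, the claimed lower bound is trivial.

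*Step 3: Resampling whole paths.* Draw $U$ once and condition on it. The likelihood ratio on the reference grid is
$$W(x)=\frac{d\mathbb P}{d\mathbb Q^s}(x)=\frac{p_{t_0}(x_0)}{\varphi_{t_K}(x_K)}\prod_{k=1}^K\frac{\varphi_h(x_k-x_{k-1})}{\varphi_h(x_{k-1}-x_k-hs(t_k,x_k))}.$$
Let $\hat p$ and the ball $\mathcal B$ be given by Lemma B.2 at $t=t_0$. Define $\hat W$ by replacing $p_{t_0}$ with $p_{t_0}(0)\,\hat p\,\mathbf 1_{\mathcal B}$.

Simulate $M$ independent paths and select one with probability proportional to $\hat W$, taking the first if all weights vanish. The unknown factor $p_{t_0}(0)$ cancels. At any path $x$ with $x_0\in\mathcal B$, the selected path has $\mathbb Q^s$-density
$$\mathbb E\,\frac{M\hat W(x)}{\hat W(x)+\sum_{j=2}^M\hat W_j}\ \ge\ e^{-2\eta}\frac{MW(x)}{W(x)+M},$$
by Jensen's inequality. Here $\hat W_j$ are the weights of the other paths. With $\lambda=\eta M$, the distance between the law of the selected path and $\mathbb P$ is therefore at most
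$$2\eta+e^{-d^2}+\int\frac{W}{W+M}\,d\mathbb P\le4\eta+\mathbb P(W>\lambda).$$
Lemma B.2(iii) turns the endpoint into a sample from $p$, with additional error $\eta$. The total cost is $M\cdot\mathrm{poly}_A$. For $N>d^C$, we can thus arrange that $\lambda\ge\eta^{-2}$ and $\log\lambda-1\ge\log N-C\log d$.

For the training loss, $z\log z-z+1\ge z(\log\lambda-1)\mathbf 1\{z>\lambda\}$ gives
$$\mathbb P(W>\lambda)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q^s)}{\log\lambda-1}.$$
By Lemma B.1, the numerator averages over $U$ to at most $\ell+\eta$. This proves the upper bound on $\mathsf R_{\rm tr}$.

For the sampler loss, let $\mathbb Q^S$ be the Euler path law with exact scores. Then $\ell_U:=\mathrm{KL}(\mathbb Q^s\|\mathbb Q^S)$ has mean $\mathcal L_{\rm sa}\le\ell$, and $\mathrm{TV}(\mathbb P,\mathbb Q^S)\le\eta$ by Lemma B.1. Markov's inequality gives $\mathbb Q^s(W>\lambda)\le\eta^2$. The Donsker–Varadhan inequality, applied to $(\log\eta)\mathbf 1\{W>\lambda\}$, yields
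$$\log\big(\mathbb Q^S(W\le\lambda)+\eta\big)\ge-\ell_U+\eta^2\log\eta\ge-\ell_U-\eta.$$
Hence $\mathbb P(W>\lambda)\le1-e^{-\ell_U}+3\eta$. Averaging over $U$ and using concavity completes (i).

*Step 4: Complete forgetting.* This sampler makes no query above level $\tau$. Take $\hat p$ from Lemma B.2 at $t=\tau$. Let $\tilde p$ equal $p_\tau(0)\hat p$ on $\mathcal B$ and $p_\tau$ elsewhere, so that $|\log(\tilde p/p_\tau)|\le\eta$.

For $w>0$, let $\Pi_w$ be the measure on $\{0,1\}\times\mathbb R^d$ with density $q$ on layer $0$ and $w\tilde p$ on layer $1$. Consider the following $\Pi_w$-reversible chain.

- With probability $1/2$, it stays where it is.
- With probability $1/4$, it proposes to change layer at the same position and applies the Metropolis rule.
- With probability $1/4$, it moves within its layer: a fresh draw from $q$ in layer $0$, or a random walk Metropolis step with increments $\varphi_{\tau/d}$ in layer $1$.

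Its Dirichlet form with respect to $\Pi_w$ is
$$\tfrac14\Big[\mathrm{Var}_qf_0+\int(f_1-f_0)^2\min(q,w\tilde p)+w\,\mathsf D_{\tilde p}(f_1)\Big].$$
Suppose that $w\le1$. Multiplying Proposition 3.4 by $w$ bounds $\int(f-q(f_0))^2d\Pi_w$ by $\mathrm{poly}\cdot e^{E_*}$ times this form. The spectral gap is therefore at least $e^{-E_*}/\mathrm{poly}$.

Start the chain from $q$ on layer $0$. Its density relative to equilibrium is at most $3$ at all times. After $\mathrm{poly}\cdot e^{E_*}$ steps, it is within $e^{-d}$ of equilibrium. The points at which it evaluates $\tilde p$ have laws bounded by a constant times $q+p_\tau+p_{\tau+\tau/d}$. They all lie in $\mathcal B$, except with probability $\mathrm{poly}\cdot e^{E_*-d^2}$. In that case the sampler stops and returns $0$.

The sampler does not know $p_\tau(0)$, but it can evaluate $w_j\tilde p$ on $\mathcal B$ for
$$w_j=e^{j-n/(2\tau)}\varphi_\tau(0)/p_\tau(0),\qquad j=0,1,\dots,\lfloor n/(2\tau)\rfloor.$$
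Jensen's inequality and (3) give $e^{-n/(2\tau)}\le w_0\le1$. So some index $j_*$ has $w_{j_*}\in(1/e,1]$. For each $j$ in increasing order, run $d$ independent chains, and keep the first endpoint that lies in layer $1$. Return $0$ if there is none.

The endpoints with $j\le j_*$ can be replaced by exact equilibrium samples at total cost $\mathrm{poly}\cdot e^{-d}$. After this replacement, the procedure succeeds by stage $j_*$ except with probability $(4/5)^d$. Given success, the kept point has law $\tilde p/\int\tilde p$, which is within $2\eta$ of $p_\tau$. Lemma B.2(iii) concludes the proof. ∎

The theorem fixes the best contraction factor in any bound of geometric type.

**Corollary 4.3.** *Fix $B\ge1$. If $\bar\alpha\in(0,1)$ satisfies $\mathsf R_{\rm sa}(N,1)\le\frac12+d^B\bar\alpha^N$ for all $N\ge d^B$, then*
$$1-\bar\alpha\le d^{C'}e^{-E_*},$$
*where $C'$ depends only on $a,A,B$. Conversely, $\mathsf R_{\rm sa}(N,\infty)\le d^{-a}+4(1-d^{-C}e^{-E_*})^N$ for all $N$.*

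*Proof.* We may assume $e^{E_*}>d^{C'}$. Take $N=\lfloor d^{-C}e^{E_*}\rfloor$. Theorem 4.2(i) gives $d^B\bar\alpha^N\ge1/10$, so $N(1-\bar\alpha)\le\log(10d^B)$. For the converse, the right side is at least one when $N\le d^Ce^{E_*}$, and Theorem 4.2(ii) covers larger $N$. ∎

The weighted distance $\rho_b$ of Strasman et al. (2026) is at least $2\,\mathrm{TV}$, so the lower bounds apply to it for every weight.

By (7), polynomially many queries erase arbitrary errors above $\tau$ exactly when $\tau\gtrsim n/\log d$. This is within a logarithm of the level at which those scores become unnecessary, since $\mathrm{KL}(p_\tau\|\varphi_\tau)\le n/(2\tau)$.

Higher late accuracy helps only slowly. By (10), the lower bounds hold with any $\varepsilon\in(0,1]$ in place of $d^{-A}$ in Assumption 4.1, provided that $N\le\varepsilon d^{-C}e^{E_*}$. Some inaccuracy is nevertheless necessary.

**Proposition 4.4.** *If Assumption 3.1 holds and $s(t,\cdot)=S_t$ exactly for all $t\le\tau$, then $\mathrm{poly}_A$ queries at levels $t\le\tau$ achieve error at most $d^{-a}$.*

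*Proof.* See Appendix E. ∎

## 5 Numerical illustration

For $\kappa=0$, equation (4) gives $c_*=\sqrt{1+\tau}-\sqrt\tau$. The table evaluates the resulting exponent and the upper bound in (7), which is the capacity of the Gaussian channel.

| $\tau$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $E_*/d$ | 0.855 | 0.385 | 0.0941 | 0.0121 | 0.00125 |
| $\frac12\log(1+1/\tau)$ | 2.31 | 1.20 | 0.347 | 0.0477 | 0.00498 |

For general $\kappa$, when $d\tau/n\to\infty$, equation (4) gives $u\sim n/(2\tau)$ and $E_*\sim n/(8\tau)$.

## 6 Discussion

Dissipativity constrains a distribution only along rays from the origin. It guarantees that every ray can be reached from a central Gaussian, which is why early errors can eventually be erased. It does not tell the sampler which rays carry mass. Concealing a ray from $N$ queries costs about $\log N$ units of training loss per unit of mass, which explains the rate $\ell/\log N$. The sampler loss is computed along a chain that almost never visits the ray, so this cost does not grow with $N$.

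**Limitations and perspectives.** The results concern the worst case, and are compatible with the fast forgetting that Strasman et al. (2026) observe for shifts in a fixed direction. The upper bounds are in total variation and use uniform accuracy of the late scores. We have not optimized the polynomial factors. The hard instances have scores with polynomial Lipschitz constant, and we do not know the critical exponent when that constant is bounded.

# Appendix

**Table of contents.**

- A: Comparison with recent literature
- B: Technical lemmas for the main proof
- C: Rays under Gaussian noise (Proposition 3.2)
- D: Construction of the hard instances (Proposition 3.3)
- E: Exact late scores (Proposition 4.4)

## A Comparison with recent literature

**Lower bounds.** The closest construction is that of Chak (2024, Theorem 3.6), who hides a cone inside a dissipative density. Ge et al. (2018) hide a narrow Gaussian behind a wide one. He and Zhang (2025) determine the complexity of smooth non-log-concave sampling up to constants in the exponent. These works query the unsmoothed potential. Here the cone must stay hidden at every level in $[0,\tau]$, and the exponent is exact. Chak's instances have a bounded condition number, whereas ours have a polynomial one.

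Xun and Price (2026), arXiv:2612.27482 and arXiv:2612.31494 prove polynomial query lower bounds for scores with controlled $L^2$ error. The device of answering most queries with the score of a null distribution appears in those works. Giapitzakis et al. (2026) bound how well $L^2$-accurate scores identify a distribution with a given Poincaré constant, without a query budget. In our setting the late scores do identify the distribution, and the obstruction is the number of queries. To our knowledge, neither error curve in Theorem 4.2 nor the exponent $E_*$ was known.

**Upper bounds.** The path weights of Step 3 are those of sequential Monte Carlo samplers (Del Moral et al., 2006). For independent proposals, the relation between relative entropy and the logarithm of the sample size is due to Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Steps 1 and 2 show that adaptive access to the score cannot improve on this rate, even in its leading constant. Step 4 combines an auxiliary regeneration state (Brockwell and Kadane, 2005) with a mixture decomposition (Madras and Randall, 2002; Ge et al., 2018).

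Lemma B.1 is a known type of bound (Conforti et al., 2025). The entropy computation used to prove it also appears in arXiv:2612.27425.

## B Technical lemmas for the main proof

Let $J(t)=\int|S_t|^2p_t$. This function is nonincreasing, and $J(t)\le d/t$.

**Lemma B.1.** *If $\mathbb E|X_0|^2\le n$ and $J(t_0)<\infty$, then*
$$\mathrm{KL}(\mathbb P\|\mathbb Q^s)\le\frac n{2t_K}+\frac h2J(t_0)+\frac h2\sum_{k=1}^K\int|s(t_k,\cdot)-S_{t_k}|^2p_{t_k}.$$
*The first term is absent if the chain starts from $p_{t_K}$. On the reference grid, the first two terms total at most $d^{-A}\,\mathrm{poly}$.*

*Proof.* Convexity gives $\mathrm{KL}(p_{t_K}\|\varphi_{t_K})\le n/(2t_K)$. For $t=t_k$, the true backward kernel from $y$ has density $p_{t-h}(x)\varphi_h(y-x)/p_t(y)$ and mean $y+hS_t(y)$. Its contribution to the chain rule is therefore
$$H(p_t)-H(p_{t-h})-\frac h2J(t)+\frac h2\int|s(t,\cdot)-S_t|^2p_t,$$
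where $H$ is differential entropy. By de Bruijn's identity, $H(p_t)-H(p_{t-h})\le\frac h2J(t-h)$. The terms in $J$ telescope. ∎

**Lemma B.2.** *Suppose that Assumptions 3.1 and 4.1 hold. Let $\mathcal B$ be the centered ball of radius $R=d^{2a+3}$, and let $t\in[\tau/2,\tau]$.*

*(i) The laws $q$ and $p_{t'}$, $t'\le2\tau$, have mass at most $e^{-d^2}$ outside $\mathcal B$.*

*(ii) There is a function $\hat p$ on $\mathcal B$ with $|\log\hat p-\log(p_t/p_t(0))|\le\eta$. Each of its values is computed deterministically from $\mathrm{poly}$ queries at level $t$.*

*(iii) With $\mathrm{poly}_A$ queries at levels at most $t$, a sample from $p_t$ can be turned into a sample within $\eta$ of $p$ in total variation.*

*Proof.* Part (i) follows from (3) and Gaussian tail bounds.

For (ii), let $g(x)=p(x)\varphi_t(y-x)$. By (I),
$$\operatorname{div}(xg)\le\Big(n-|x|^2-\frac{|x|^2-|y|^2}{2t}\Big)g.$$
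The left side has nonnegative integral over every centered ball. Hence $\mathbb E[|X_0|^2\mid X_t=y]\le\max(n,|y|^2)$, and (2) gives $\|\nabla S_t\|\le\mathrm{poly}$ on $\mathcal B$. Set
$$\log\hat p(y)=\frac1m\sum_{j=1}^m\langle s(t,jy/m),y\rangle.$$
The error is at most $Rd^{-A}+\mathrm{poly}/m$, which is below $\eta$ for a suitable $m=\mathrm{poly}$.

For (iii), integration by parts and (II) give $J(0)=-\int p\operatorname{div}S_0\le\mathrm{poly}_A$. Run the Euler chain from $t$ to $0$ with step $h'$. By Lemma B.1, the relative entropy is at most $h'J(0)/2+\tau d^{-2A}/2$. A small enough $h'\ge1/\mathrm{poly}_A$ and Pinsker's inequality give the claim. ∎

**Lemma B.3.** *Let $\Phi\in C^2(0,\infty)$ be convex, with $\Phi(z)\le b_0+b_1z$. Then $\Lambda_t=p^\theta_t/p^0_t$ satisfies*
$$\frac12\int_\tau^\infty\!\!\int\Phi''(\Lambda_t)|\nabla\Lambda_t|^2p^0_t\,dy\,dt\le b_0+b_1-\Phi(1).$$

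*Proof.* Take $X_0\sim p^0$ and run time backward from $T$ to $\tau$. Then $\Lambda_t(X_t)=\mathbb E[\Lambda_0(X_0)|X_t]$ is a positive continuous martingale with mean one. Its quadratic variation has density $|\nabla\Lambda_t(X_t)|^2$. Apply Itô's formula to $\Phi(\Lambda_t(X_t))$ up to a localizing stopping time. The final value has mean at most $b_0+b_1$, and the initial value has mean at least $\Phi(1)$ by Jensen's inequality. Remove the localization and let $T\to\infty$, by monotone convergence. ∎

## C Rays under Gaussian noise (proof of Proposition 3.2)

*Part (i).* Maximizing a quadratic in $|y|$ gives, for $r\ge0$,
$$\frac{\varphi_t(y-r\omega)}{\varphi_{v+t}(y)}\le\Big(1+\frac vt\Big)^{d/2}\exp\Big(-\frac{r^2}2\Big[\frac1t-c^2\Big(\frac1t+\frac1v\Big)\Big]\Big).$$
Put $\lambda=1/t$ and $k=v(1+t)/(v+t)$. We claim that
$$0<d(k-c^2)\le n(1-c^2).\tag{11}$$
The number $k$ lies between $1$ and $k_\tau=u(1+\tau)/(d+u)$, and (11) is clear for $k=1$. For $k=k_\tau$ it suffices to check $c=c_*$, because $n\ge d$. There $k_\tau-c_*^2=k_\tau n/(n+u)>0$, and the second inequality reduces to $\tau u\le n$. This proves (11).

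For $z>-1$, $\int e^{-zr^2/2}\chi(dr)=(1+z)^{-n/2}$. Hence $\nu^\omega_t(y)\le e^{F}\varphi_{v+t}(y)$, where
$$2F(\lambda,c)=d\log(1+v\lambda)-n\log\big(1+\lambda-c^2(\lambda+1/v)\big).$$
The argument of the last logarithm equals $(\lambda+1/v)(k-c^2)$, which is positive. By (11),
$$2\,\partial_\lambda F=\frac1{\lambda+1/v}\Big(d-\frac{n(1-c^2)}{k-c^2}\Big)\le0,\qquad 2\,\partial_{c^2}(F-E)=\frac n{k-c^2}-\frac d{1-c^2}\ge0.$$
Thus $F(\lambda,c)-E(c)\le F(1/\tau,c_*)-E_*$. Finally, (4) gives
$$2F(1/\tau,c_*)=d\log(1+u/d)-n\log\frac{1+1/\tau}{1+u/n}=0.$$

*Part (ii).* Set
$$r_*^2=\frac{\tau(n+u)}{1+\tau},\qquad\rho_*^2=\tau(d+u),\qquad y_\parallel=c_*\rho_*,\qquad y_\perp=\rho_*\sqrt{1-c_*^2}.$$
Then $r_*y_\parallel=\tau u$, and the lower bound on $u$ in (6) gives $r_*\le2y_\parallel$. Let $y_*$ have component $y_\parallel$ along $\omega$ and norm $\rho_*$, and let $m=(er_*^2/n)^{n/2}e^{-r_*^2/2}$. Since $r_*^2+|y_*-r_*\omega|^2/\tau=n+d$, equation (4) yields
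$$m\,\varphi_\tau(y_*-r_*\omega)=q(y_*)=\Big(\frac d{2\pi e\rho_*^2}\Big)^{d/2}.\tag{12}$$

Bound $e^{-r^2/2}$ below by $e^{-r_*^2/2}$ on $(0,r_*]$. Stirling's formula then gives $\chi^b((0,r_*])\ge\chi((0,r_*])\ge m/\mathrm{poly}$. So $\nu_\tau^{\omega,b}$ dominates $m/\mathrm{poly}$ times a mixture of the densities $\varphi_\tau(\cdot-r\omega)$ with $r\le r_*$. By concavity, it suffices to bound $\int\min(q,m\varphi_\tau(\cdot-r\omega))$ from below for each such $r$.

Consider the points whose component along $\omega$ is within $\zeta$ of $y_\parallel-r_*+r$, and whose orthogonal component has norm in $[y_\perp,y_\perp+\zeta]$. Note that $|y_\parallel-r_*+r|\le y_\parallel$. By (12), for small enough $\zeta=1/\mathrm{poly}$, both functions in the minimum are at least $q(y_*)/2$ on this set. Its volume is at least $2\zeta^2|\mathbb S^{d-2}|y_\perp^{d-2}$. The integral is therefore at least
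$$\zeta^2y_\perp^{-2}\,|\mathbb S^{d-2}|\Big(\frac d{2\pi e}\Big)^{d/2}(1-c_*^2)^{d/2}\ge e^{-E_*}/\mathrm{poly},$$
again by Stirling's formula. ∎

## D Construction of the hard instances (proof of Proposition 3.3)

Choose $\vartheta=1/\mathrm{poly}$ such that $c_*+2\vartheta<1$ and $E(c+2\vartheta)\le E(c)+1$ for all $c\le c_*$. Set $\beta=d^2/\vartheta^2$. Choose $r_0=1/\mathrm{poly}$ with $(3r_0\sqrt\beta)^d\le e^{-d-E_*}$, and set $\varrho=r_0/\sqrt{\kappa+\beta}$. These choices are possible by (6) and (7).

Let $f=\int\nu^\omega\sigma(d\omega)$, so that $f(x)=Z^{-1}|x|^\kappa e^{-|x|^2/2}$ with $0\le\log Z\le\mathrm{poly}$. For $\gamma\in\{0,\beta\}$, define
$$G_\gamma(x)=Z^{-1}(\varrho^2+|x|^2)^{\kappa/2}\exp\Big(-\frac{|x|^2}2-\gamma\,\frac{|x|^2-\langle\theta,x\rangle^2}{\varrho^2+|x|^2}\Big).$$
The probability densities we use are
$$p^\theta\propto G_\beta,\qquad\tilde f\propto G_0,\qquad g(x)\propto\frac{\varphi_v(x)}{1+e^{|x|^2-n}},\qquad p^0=\tfrac13\big(\tilde f+g+\varphi_{r_0^2}\big).$$
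Since $dv\le n$, Markov's inequality places the normalizing integral of $g$ in $[1/(4n+4),1]$. In particular $g\ge\varphi_v/4$ on $\{|x|^2\le n+1\}$.

*Step 1: Comparison with rays.* Let $w_\gamma(\omega)=e^{-\gamma(1-\langle\theta,\omega\rangle^2)}$. For $x\neq0$,
$$f(x)\,w_\gamma(x/|x|)\le G_\gamma(x)\le3f(x)\,w_\gamma(x/|x|)+(3r_0)^d\varphi_{r_0^2}(x).$$
For $|x|\ge r_0$, the upper bound follows from the choice of $\varrho$. For $|x|\le r_0$, it follows from $G_\gamma\le1\le(3r_0)^d\varphi_{r_0^2}$.

It follows that $\tilde f\ge f/4$. By (1), also $\int G_\beta\ge\int w_\beta\,d\sigma\ge\beta^{-d/2}$. Outside $\Omega=\{\omega:1-\langle\theta,\omega\rangle^2\le\vartheta^2\}$ we have $w_\beta\le e^{-d^2}$, and $e^{-d^2}\beta^{d/2}\le e^{-d-E_*}$. Therefore, as measures,
$$p^\theta\le3\int_\Omega\nu^\omega\,\pi(d\omega)+40e^{-d-E_*}p^0,\tag{13}$$
where $\pi$ is the probability measure proportional to $w_\beta\sigma$. Every $\omega\in\Omega$ is within $2\vartheta$ of $\theta$ or $-\theta$.

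*Step 2: Proof of (i).* Condition (I) is linear in the density, so we check it on each component. It holds for $\varphi_{r_0^2}$. It holds for $G_\gamma$, because the fraction multiplying $\gamma$ is nondecreasing along rays. For $g$,
$$\langle x,\nabla\log g(x)\rangle=-\frac{|x|^2}v-\frac{2|x|^2}{1+e^{n-|x|^2}}.$$
This is at most $-|x|^2$ when $|x|^2\ge n$. Otherwise it is at most $-d|x|^2/n\le-|x|^2+\kappa$.

Direct differentiation shows that all four log-densities have Hessian bounded by $\mathrm{poly}$, and that $|\nabla\log G_\gamma(x)+x|\le\mathrm{poly}$. The scores of $g$ and $\varphi_{r_0^2}$ are bounded by $\mathrm{poly}\cdot|x|$. By comparison with $\tilde f$, the shares of these two components in the density at $x$ are at most $\min(1,e^{\mathrm{poly}-|x|^2/2})$.

So in any mixture of $p^0$ and $p^\theta$, the share-weighted average of $|\text{component score}+x|^2$ is at most $\mathrm{poly}$. The Jacobian of the mixture score is the average of the component Hessians plus the covariance of the component scores. Hence $|S_0(x)+x|$ and $\|\nabla S_0(x)\|$ are both at most $\mathrm{poly}$. Finally, (2) gives
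$$(1+t)S_t(y)+y=\mathbb E[S_0(X_0)+X_0\mid X_t=y].$$
Applying this to $p^0$ and $p^\theta$ yields $|S^\theta_t-S^0_t|\le\mathrm{poly}/(1+t)$.

*Step 3: The background hides a ray.* We show that, under the hypotheses of Proposition 3.2(i),
$$\nu^\omega_t(y)\le\mathrm{poly}\cdot e^{E(c)-E_*}p^0_t(y).\tag{14}$$
Put $\rho=|y|$ and $\rho_1=\sqrt{n+dt}$.

Suppose first that $\rho\le\rho_1$. Under the prior $\varphi_v$, the conditional second moment of $X_0$ given $X_t=y$ is
$$\frac{v^2\rho^2}{(v+t)^2}+\frac{dvt}{v+t}\le n,$$
because $dv\le n$. Markov's inequality gives $g_t(y)\ge\varphi_{v+t}(y)/(4n+4)$, and (14) follows from Proposition 3.2(i).

Suppose now that $\rho>\rho_1$. Let $\psi(\rho,c)$ be the value of $\nu_t^\omega$ at a point of norm $\rho$ and cosine $c$ with $\omega$. Then
$$\psi(\rho,c)=\varphi_t(y)M(\rho c),\qquad M(z)=\int e^{rz/t-r^2/(2t)}\chi(dr).$$
The function $M$ is increasing and log-convex. Monotonicity gives, for all $t>0$, all $y$ and all $c'\in[0,1)$,
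$$f_t(y)\ge\Sigma(c')\,\psi(|y|,c').\tag{15}$$
Take $c_1=\sqrt n/\rho_1$, which exceeds $c_*$ by (6). By log-convexity, $M(\rho c)/M(\rho c_1)$ is nonincreasing in $\rho$. Therefore
$$\frac{\nu_t^\omega(y)}{f_t(y)}\le\frac{\psi(\rho_1,c)}{\Sigma(c_1)\psi(\rho_1,c_1)}.$$
By Proposition 3.2(i) and maximization over the variance of the Gaussian, the numerator is at most $e^{E(c)-E_*}(d/(2\pi e\rho_1^2))^{d/2}$.

The point with coordinates $(\rho_1,c_1)$ has component $\sqrt n$ along $\omega$ and orthogonal norm $\sqrt{dt}$. The density of $\chi$ is bounded below by an absolute constant on $[\sqrt n,\sqrt n+1]$. Together with (1), this gives, up to absolute constants,
$$\psi(\rho_1,c_1)\gtrsim\frac{(2\pi t)^{-(d-1)/2}e^{-d/2}}{\sqrt{1+t}},\qquad\Sigma(c_1)\gtrsim\frac1{\sqrt d}\Big(\frac{dt}{\rho_1^2}\Big)^{(d-1)/2}.$$
Since $\rho_1^2\ge d(1+t)$, we obtain $\nu_t^\omega(y)\lesssim\sqrt d\,e^{E(c)-E_*}f_t(y)$. As $f\le12p^0$, this proves (14).

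*Step 4: Proof of (ii).* The rays with directions in $\Omega$ lie in $\mathcal C_{\theta,c}$. By (13), $p^\theta$ has mass at most $40e^{-d}\le\eta$ outside the cone. By (1), a fixed point lies in the cone with probability at most $2\Sigma(c)\le\mathrm{poly}\cdot e^{-E(c)}$.

Let $y\notin\mathcal C_{\theta,c}$ and $\omega\in\Omega$. Then $\langle y,\omega\rangle\le c'|y|$ with $c'=c+2\vartheta$, and $E(c')\le E(c)+1\le E_*$. Convolve (13) with $\varphi_t$. For $0<t\le\tau$, (14) applied with $c'$ gives the first bound in (8), and the case $t=0$ follows by continuity. For $t>\tau$, (15) and (1) give $\nu^\omega_t(y)\le f_t(y)/\Sigma(c')\le\mathrm{poly}\cdot e^{E(c)}p^0_t(y)$. This is the second bound. ∎

## E Exact late scores (proof of Proposition 4.4)

Let $m=\lceil n/(\tau\eta)\rceil$ and
$$w(x)=e^{-|x|^2/(2\tau)}\sum_{j=0}^m\frac1{j!}\Big(\frac{|x|^2}{2\tau}\Big)^j,\qquad\bar p\propto pw.$$
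The function $w$ is the probability that a Poisson variable of mean $|x|^2/(2\tau)$ is at most $m$. It is radially decreasing, with $1-w\le|x|^2/(2\tau m)$ and $|\nabla\log w|\le|x|/\tau$. Hence $\bar p$ satisfies (I), has Fisher information at most $\mathrm{poly}_A$, and is within $\eta$ of $p$. We compute its scores at all noise levels.

Let $F(z,\lambda)=\int e^{\langle z,x\rangle-\lambda|x|^2/2}p(x)\,dx$, and define $\bar F$ in the same way from $pw$. By (2), $tS_t(y)+y=\nabla_z\log F(y/t,1/t)$, and likewise for $\bar p$. The available queries therefore give $\nabla_z\log F$ for $\lambda\ge1/\tau$. Moreover,
$$\bar F(z,\lambda)=\sum_{j=0}^m\frac{(-1/\tau)^j}{j!}\,\partial_\lambda^jF(z,\lambda+1/\tau),\qquad\partial_\lambda\log F=-\tfrac12\big(\Delta_z\log F+|\nabla_z\log F|^2\big).$$
Divide $\bar F(z,\lambda)$ and $\nabla_z\bar F(z,\lambda)$ by $F(z,\lambda+1/\tau)$. The first quotient is at least one. Both are fixed polynomials in the $O(md)$ numbers
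$$\partial_\lambda^j\partial_{z_i}\log F,\qquad\partial_\lambda^j\partial_{z_i}^2\log F\qquad(j\le m,\ i\le d),$$
evaluated at $(z,\lambda+1/\tau)$. Each of these is approximated by a forward difference that uses $O(m)$ queries.

On compact subsets of $\{\lambda\ge1/\tau\}$, every derivative of $\log F$ is bounded uniformly in $p$. Indeed, the derivatives of the integrand are bounded, and $F\ge e^{-|z|\sqrt n-\lambda n/2}$ by Jensen's inequality. A small enough difference step thus gives the score of $\bar p_t$, for any given $t>0$, to any prescribed accuracy on any prescribed ball. The cost is $O(m^2d)$ queries, whatever the accuracy.

Use the estimate $0$ outside the ball. The score of $\bar p_t$ has fourth moment at most $3d^2/t^2$, and $\bar p_t$ has second moment at most $n+dt$. The $L^2(\bar p_t)$ error can therefore be made arbitrarily small, uniformly in $p$. Lemma B.1, applied to $\bar p$ with $t_0=0$ and a grid of size $\mathrm{poly}_A$, gives a sample within $\eta$ of $\bar p$, and hence within $2\eta$ of $p$. ∎
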